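# Pricing Bridges with Two Tariffs: Approximation Ratios That Are Optimal to Second Order under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the river tariff pricing problem, an operator prices $m$ arcs of a network. Each of $n$ clients then sends an integral demand along a cheapest path, which contains at most one of these arcs. Bouhtou et al. showed that a single common tariff gives a $(1+\ln D)$-approximation, where $D$ is the total demand. We give a polynomial time algorithm that uses two tariffs and has ratio $\ln D-\ln\ln D+3$ for $D\ge2$. If all demands equal one, we obtain the ratio $\ln n-2\ln\ln n+O(1)$. Assuming the Exponential Time Hypothesis (ETH), we prove that both ratios are optimal in the leading term and in the coefficient of the second term. Finally, if all clients must be served, we show that no $n^{1-\varepsilon}$-approximation exists unless P = NP, which nearly matches the known $n$-approximation.

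## 1. INTRODUCTION

We study a game between an operator, who owns bridges across a river, and clients who want to reach the other side. The operator announces a tariff for every bridge. Each client then takes her cheapest route, possibly one that avoids the operator altogether. The difficulty for the operator is that a bridge priced for a poor client may attract a rich one.

Bouhtou, Grigoriev, van Hoesel, van der Kraaij, Spieksma, and Uetz [3] proved that maximizing the revenue is APX-hard, and that charging the same tariff everywhere loses at most a factor $1+\ln D$. We ask by how much an efficient algorithm can beat this uniform policy. Under ETH, we determine the answer up to an additive $o(\ln\ln D)$.

### 1.1. Model

We use the notation of [3]. An instance of the *river tariff pricing problem* (RTP) has $m$ tariff arcs and $n$ clients. Client $k$ has a positive integral demand $d_k$, encoded in binary, and an alternative route of cost $u_k$ per unit. If she is *connected* to tariff arc $a$, she can instead use it at cost $c_{ka}+\tau_a$ per unit. Here $c_{ka}$ is given and $\tau_a$ is the operator's tariff. Her *valuation* of the arc is $v_{ka}=u_k-c_{ka}$, and we put $v_{ka}=-\infty$ if there is no connection.

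Client $k$ chooses an arc that maximizes the surplus $v_{ka}-\tau_a$, provided that this surplus is nonnegative, and pays $d_k\tau_a$. Ties are resolved in favor of the operator. The maximum revenue is $\Pi^{\rm RTP}$, and an algorithm has *ratio* $\rho$ if it always earns at least $\Pi^{\rm RTP}/\rho$. Raising negative tariffs to zero does not decrease the revenue, so in Section 2 all tariffs are nonnegative.

Unless stated otherwise, $D=\sum_k d_k$. We speak of *unit demands* if all $d_k=1$, and of *uniform budgets* if all connections have cost $c_{ka}=0$. With uniform budgets, client $k$ takes her cheapest arc if its tariff is at most $u_k$.

### 1.2. Applications

The problem was motivated in [3] by interconnection and bandwidth markets in telecommunications. It also describes a seller of $m$ substitutable products in unlimited supply, where it is known as unit-demand envy-free pricing [9]. In either setting, the solutions of our algorithm have a familiar form: one standard tariff and one premium tariff.

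### 1.3. Related Work

Logarithmic guarantees for a single price appear in Aggarwal et al. [1], Guruswami et al. [9], and Bouhtou et al. [3]. The analysis of that policy cannot be improved by more than an additive constant. Indeed, if client $k$ has unit demand and a private arc of valuation $1/k$, uniform pricing loses the factor $H_n=\sum_{k\le n}1/k$. We know of no earlier polynomial time algorithm with ratio $\ln n-\omega(1)$.

APX-hardness was proved in [3, 9]. Briest and Krysta [5] and Briest [4] obtained conditional lower bounds of the form $\log^{\varepsilon}n$ for unit-demand pricing. The closest published lower bound is due to Chalermsook, Chuzhoy, Kannan, and Khanna [6]. They exclude the ratio $\log^{1-\varepsilon}(m+n)$, even for uniform budgets, unless NP has quasi-polynomial time algorithms. Bounds in terms of $m$, or of the number of arcs per client, are given by Chalermsook, Laekhanukit, and Nanongkai [7] and by Lee [13].

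For comparison, the greedy algorithm for SET COVER has ratio $\ln n-\ln\ln n+\Theta(1)$ [16], and the ratio $(1-\varepsilon)\ln n$ is NP-hard to achieve for that problem [8].

We borrow several ideas. Client classes whose demands are inversely proportional to their budgets, and in which cheap products spoil the revenue from richer classes, underlie the reductions in [4–7]. Gap amplification by dispersers is used by Zuckerman [17], and dispersers enter pricing in [7]. Exhaustive search within small blocks is a standard device; see Halldórsson [11]. The analysis of our algorithm refines the staircase argument of [3].

### 1.4. Our Results

The following table summarizes our results for polynomial time algorithms. Here $\varepsilon>0$ is an arbitrary constant.

| Demands | Ratio in [3] | Our ratio | Impossible under ETH |
|---|---|---|---|
| arbitrary, $D\ge 2$ | $1+\ln D$ | $\ln D-\ln\ln D+3$ | $\ln D-(1+\varepsilon)\ln\ln D$ |
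| unit | $1+\ln n$ | $\ln n-2\ln\ln n+O(1)$ | $\ln n-(2+\varepsilon)\ln\ln n$ |

The lower bounds are proved in Section 2.1. The reductions are deterministic and produce uniform budgets. The algorithm is given in Section 2.2 and works for arbitrary valuations. For unit demands, both bounds extend to a matching trade-off for quasi-polynomial running times.

In Section 3 we turn to the variant in which no client may be rejected. There we raise the inapproximability bound $n^{1/2-\varepsilon}$ of [3] to $n^{1-\varepsilon}$, assuming P ≠ NP.

## 2. RIVER TARIFF PRICING: COMPLEXITY AND APPROXIMATION

We begin with the lower bounds, then analyze the algorithm that matches them, and close with a short discussion.

### 2.1. Complexity

By the sparsification lemma [12], ETH implies that 3-SAT with $N$ clauses cannot be decided in deterministic time $2^{o(N)}$. In particular, it implies the assumption in part (a) below.

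**THEOREM 1:** Let $\varepsilon>0$. The following hold even for uniform budgets.

(a) If 3-SAT cannot be decided in time $2^{(\log N)^{O(1)}}$, then no polynomial time algorithm for RTP has ratio $\ln D-(1+\varepsilon)\ln\ln D$ for all sufficiently large $D$.

(b) Assume ETH, and let $\beta\ge1$. For RTP with unit demands, no algorithm whose running time is $2^{O((\ln n)^\beta)}$ times a polynomial in the input size has ratio $\ln n-(1+\beta+\varepsilon)\ln\ln n$ for all sufficiently large $n$.

The case $\beta=1$ of (b) covers all polynomial time algorithms.

The proof uses three published results. A LABEL COVER instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a set of admissible label pairs for each edge. Its *value* is the largest fraction of edges that receive admissible pairs under one labeling of the vertices. A *reduction with error $s$* maps satisfiable 3-SAT formulas to instances of value 1, and unsatisfiable ones to instances of value at most $s$. The error $s\le1/2$ may depend on the number $N$ of clauses.

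**(F1)** (PCP theorem [2] and parallel repetition [15].) There is a reduction with error $s$ whose running time and number of edges are $N^{O(\log(1/s))}$, with $|\Sigma|\le(1/s)^{O(1)}$.

**(F2)** (Moshkovitz and Raz [14].) There is a reduction with error $s$ for which $|E|\le N^{1+o(1)}(1/s)^{O(1)}$ and $\log|\Sigma|\le(1/s)^{O(1)}$. Its running time is polynomial in the resulting bounds on $|E|$ and $|\Sigma|$. We need this only for $1/s=(\log N)^{O(1)}$.

**(F3)** (Guruswami, Umans, and Vadhan [10].) Fix $\alpha>0$. For positive integers $\mu,\kappa,\nu$ with $(1+\alpha)\mu\le\kappa\le\nu$, there is a polynomial time computable map $\mathrm{Ext}:\{0,1\}^\nu\times\{0,1\}^{O(\log\nu)}\to\{0,1\}^\mu$ with the following property. If $x$ is uniform on a set of at least $2^\kappa$ strings, and $y$ is uniform and independent of $x$, then $\mathrm{Ext}(x,y)$ is within total variation distance $1/25$ of uniform.

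We use (F3) in the following form.

**LEMMA 1:** For every rational $\alpha\in(0,1]$ there is an integer $c\ge1$ with the following property. Given $M\ge2$ and a power of two $S\ge4$, one can construct, in time polynomial in $M$ and $S$, sets $B_1,\dots,B_S\subseteq\{1,\dots,M\}$ of size at most $\Delta=(\log_2S)^c$ such that

(i) every element lies in at most $12\Delta S/M$ of the sets, and

(ii) every set of at least $M/6$ elements is disjoint from at most $8M^{1+\alpha}$ of the sets.

**PROOF:** Let $\mu=\lceil\log_2M\rceil$ and $\kappa=\lceil(1+\alpha)\mu\rceil$, so that $2^\kappa\le8M^{1+\alpha}$. If $2^\kappa>S$, take all sets empty.

Otherwise apply (F3) with $\nu=\log_2S$, and identify $\{1,\dots,S\}$ with $\{0,1\}^\nu$. Fix a surjection $\varphi:\{0,1\}^\mu\to\{1,\dots,M\}$, and let $B_i$ consist of the values $\varphi(\mathrm{Ext}(i,y))$ for all $y$. Then $|B_i|\le\Delta$ for a suitable $c$. At most $M/12$ elements violate (i), and we delete them from all sets.

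A set $Z$ of at least $M/6$ elements contains at least $M/12$ undeleted ones. Their preimage under $\varphi$ has density at least $1/24$. If $2^\kappa$ of the sets $B_i$ were disjoint from $Z$, then $\mathrm{Ext}$ would never hit this preimage on the corresponding indices. This contradicts (F3). □

We next define an intermediate problem. A *system of size $S$* consists of a finite set of *tokens*, together with $S$ *tests* and $S$ *traps*, both numbered from 1 to $S$. A trap is a set of tokens. A test is a list of sets of tokens, called its *certificates*. A set $Y$ of tokens *passes* a test if it contains one of the test's certificates. The system is

- *$\delta$-complete* if some $Y$ passes all tests and meets at most $\delta S$ traps;
- *$\eta$-sound* if every $Y$ that passes more than $\eta S$ tests meets all but at most $\eta S$ traps.

**LEMMA 2:** Let $\alpha,S,\Delta$ be as in Lemma 1, and let $K\ge2$ be a power of two. Given a LABEL COVER instance, let $Q$ be the least power of two with $Q\ge K\lceil\log_2|\Sigma|\rceil$, and let $M=|E|Q^3$. In time polynomial in $S$, $M$ and $|\Sigma|^\Delta$, one can construct a system of size $S$ that is

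- $(24\Delta/K)$-complete if the instance has value 1, and
- $(8M^{1+\alpha}/S)$-sound if the instance has value at most $1/(4K^2)$.

**PROOF:** The tokens are the pairs $(x,\sigma)$ of a vertex and a label. Let $\mathbb F$ be the field with $Q$ elements, and fix $I\subseteq\mathbb F$ of size $Q/K$. Assign to the labels distinct polynomials $P_\sigma$ over $\mathbb F$ of degree less than $\lceil\log_2|\Sigma|\rceil$.

For each of the $M$ tuples $(e,z_0,z_1,z_2)\in E\times\mathbb F^3$ we define a *basic test* and a *basic trap*. The certificates of the basic test are the two-token sets that give the endpoints of $e$ an admissible pair of labels. The basic trap is
$$\{(x,\sigma): x\text{ is an endpoint of }e,\ \ z_1P_\sigma(z_0)+z_2\in I\}.$$

For random $z_0,z_1,z_2$, a given label satisfies the last condition with probability $1/K$. Two distinct polynomials agree at $z_0$ with probability at most $1/K$. If they disagree there, the two conditions are independent. Hence two distinct labels both satisfy the condition with probability at most $2/K^2$. Among any $K$ labels, the number $\xi$ that satisfy it therefore has $\mathbb E\xi=1$ and $\mathbb E\xi^2\le3$. By the Cauchy–Schwarz inequality,
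$$\Pr[\xi>0]\ge1/3.\tag{1}$$

Now take the sets $B_i$ of Lemma 1. A certificate of test $i$ is a union of certificates, one for each basic test in $B_i$. Thus $Y$ passes test $i$ exactly if it passes all these basic tests. Trap $i$ is the union of the basic traps in $B_i$.

Suppose that the value is 1. The tokens of a perfect labeling pass all tests and meet at most $2M/K$ basic traps. By Lemma 1(i), they meet at most $24\Delta S/K$ traps.

Suppose that the value is at most $1/(4K^2)$, and let $Y$ be any set of tokens. Call an edge *heavy* if $Y$ contains at least $K$ labels for one of its endpoints.

If at least half of the edges are heavy, then $Y$ meets at least $M/6$ basic traps by (1). By Lemma 1(ii), it meets all but at most $8M^{1+\alpha}$ traps.

Otherwise, give each vertex a uniformly random one of its labels in $Y$, if it has any. An edge that is not heavy, and whose basic tests are passed, receives an admissible pair with probability at least $1/K^2$. Such edges thus form at most a quarter of $E$. Consequently, $Y$ fails at least $M/4$ basic tests. By Lemma 1(ii), it passes at most $8M^{1+\alpha}$ tests. □

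Soundness will be applied to many nested sets at once. The next lemma shows that the error does not grow with their number.

**LEMMA 3:** Let $Y_1\supseteq\dots\supseteq Y_R$ be sets of tokens in an $\eta$-sound system of size $S$. All but at most $2\eta S$ indices $i$ have the following property: every $Y_\ell$ that passes test $i$ meets trap $i$.

**PROOF:** Call $Y_\ell$ *rich* if it passes more than $\eta S$ tests. Discard the indices of the tests passed by the largest set that is not rich, if there is one. Also discard the indices of the traps missed by the smallest rich set, if there is one. This discards at most $2\eta S$ indices. If $i$ remains and $Y_\ell$ passes test $i$, then $Y_\ell$ is rich. It contains the smallest rich set and hence meets trap $i$. □

We can now describe the reduction. It has many classes of clients, and it needs very small errors in almost all of them. The richest classes, however, must have small total demand, which leaves no room for a large system. We therefore combine a small *coarse* system with many copies of a large *fine* one.

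**LEMMA 4:** Fix rationals $\gamma>0$ and $\alpha\in(0,1]$. Given a 3-SAT formula with a sufficiently large number $N$ of clauses, let $L=\lceil N^\gamma\rceil$, and let $S$ be the largest power of two with $S\le LN^{1+\alpha}$. In time $2^{(\log N)^{O(1)}}$ one can construct an RTP instance with rational uniform budgets and total demand $D=2^LLS$ such that

- $\Pi^{\rm RTP}\ge\ln(D/S)-1$ if the formula is satisfiable, and
- $\Pi^{\rm RTP}\le1+1/L$ otherwise.

**PROOF:** Let $\lambda=\lceil\log_2N\rceil$. We apply Lemma 2 twice, with $\alpha/2$ in place of $\alpha$.

*The two systems.* The coarse system has size $S$, so $\Delta=O(\lambda^c)$. Let $K$ be the least power of two with $K\ge24\Delta\lambda^4$, and use (F2) with error $1/(4K^2)$. Then $K$ and $\log|\Sigma|$ are polylogarithmic in $N$, and $M\le N^{1+o(1)}$. Hence
$$\frac{8M^{1+\alpha/2}}{S}\le\frac{N^{-\alpha/2+o(1)}}{L}\le\frac1{L\lambda^4}.$$
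The coarse system is therefore $\lambda^{-4}$-complete if the formula is satisfiable, and $1/(L\lambda^4)$-sound otherwise.

The fine system has size $S'=2^{\lambda^3}$, so $\Delta'=\lambda^{3c}$. Let $K'$ be the least power of two with $K'\ge24\Delta'L^3$, and use (F1) with error $1/(4K'^2)$. The alphabet has size $N^{O(1)}$, and $M'=2^{O(\lambda^2)}$. The fine system is therefore $L^{-3}$-complete if the formula is satisfiable, and $L^{-3}$-sound otherwise.

Both systems are constructed in time $2^{(\log N)^{O(1)}}$.

*Levels.* There are $R=L(L+1)$ levels, and level $\ell$ has total demand $w_\ell$. The first $L$ levels have $w_\ell=S$. Then, for $r=1,\dots,L$, the next $L$ levels have $w_\ell=2^{r-1}S$. Put $W_\ell=w_1+\dots+w_\ell$, so that $W_R=D$. All clients of level $\ell$ have budget $u_\ell=1/W_\ell$. Later levels are thus poorer.

If all clients paid their budgets, the revenue would be
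$$V=\sum_\ell\frac{w_\ell}{W_\ell}=H_L+L(H_{2L}-H_L).$$
Since $\ln2-1/(2L)\le H_{2L}-H_L\le\ln2$, we have
$$\ln(D/S)-\tfrac12\le V\le\ln(D/S)+1\le L.\tag{2}$$

Call level $\ell$ *small* if $w_\ell<SS'$, and *large* otherwise. The small levels come first. Since $w_\ell/W_\ell\le\ln(W_\ell/W_{\ell-1})$ for $\ell\ge2$, their contribution to $V$ is
$$V_0\le1+\ln(RS')=O(\lambda^3).\tag{3}$$

*Clients and arcs.* A small level $\ell$ has clients $(\ell,i)$ for $1\le i\le S$, each of demand $w_\ell/S$. Client $(\ell,i)$ *owns* one tariff arc for each certificate of coarse test $i$.

A large level $\ell$ has clients $(\ell,i,j)$ for $1\le i\le S$ and $1\le j\le S'$, each of demand $w_\ell/(SS')$. Client $(\ell,i,j)$ owns one tariff arc for each pair consisting of a certificate of coarse test $i$ and a certificate of fine test $j$. For fixed $i$, the arcs owned by all clients $(\ell,i,j)$ form *group $i$*.

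All demands are integers, because $w_\ell$, $S$ and $S'$ are powers of two. The level of an arc is the level of its owner. Each client is connected to her own arcs and to the following *foreign* arcs:

- for $(\ell,i)$, all arcs of level greater than $\ell$ whose coarse certificate meets coarse trap $i$;
- for $(\ell,i,j)$, all arcs of group $i$ and level greater than $\ell$ whose fine certificate meets fine trap $j$.

All connections have cost zero. The instance can be written down in time $2^{(\log N)^{O(1)}}$.

*Satisfiable formulas.* Take token sets $Y$ and $Y'$ that witness the completeness of the coarse and the fine system. For each client, choose one own arc whose coarse certificate lies in $Y$ and whose fine certificate, if it has one, lies in $Y'$. Price this arc at her budget. Price all remaining arcs above $u_1$.

If the trap of a client is missed by the relevant token set, then none of her foreign arcs was chosen, and she pays her full budget. By (2) and (3), the revenue is at least
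$$V-\lambda^{-4}V_0-L^{-3}V\ge\ln(D/S)-1.$$

*Unsatisfiable formulas.* Fix any tariffs. The *thread* $(i,j)$ consists of client $(\ell,i)$ in each small level and client $(\ell,i,j)$ in each large level. Its *yield* is $\sum_\ell w_\ell p_\ell$, where $p_\ell$ is the per-unit payment of its client in level $\ell$. The revenue equals the average yield of the $SS'$ threads.

Let $A_\ell$ be the set of arcs of level at least $\ell$ and tariff at most $u_\ell$. These sets decrease with $\ell$. Let $Y_\ell$ be the union of the coarse certificates of the arcs in $A_\ell$. Let $Y^i_\ell$ be the union of the fine certificates of the arcs of group $i$ in $A_\ell$.

Call thread $(i,j)$ *coarse-regular* if $i$ has the property of Lemma 3 for the sets $Y_\ell$. Call it *fine-regular* if $j$ has that property for the sets $Y^i_\ell$. By Lemma 3, the fractions of threads that fail these conditions are at most $2/(L\lambda^4)$ and $2/L^3$, respectively.

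Suppose that the client of thread $(i,j)$ in level $\ell$ uses a tariff arc $a$. Then $a\in A_\ell$. Let $\ell'<\ell$. We claim that the client of the thread in level $\ell'$ is connected to an arc of $A_\ell$ in each of the following two cases.

1. *Level $\ell'$ is large and the thread is fine-regular.* Then level $\ell$ is large too. If $a$ is foreign to its user, it is also a foreign arc of $(\ell',i,j)$. If $a$ is her own arc, then $Y_\ell^i$ passes fine test $j$ and hence meets fine trap $j$. So some arc of group $i$ in $A_\ell$ is a foreign arc of $(\ell',i,j)$.

2. *Level $\ell'$ is small and the thread is coarse-regular.* If level $\ell$ is small and $a$ is foreign to its user, then $a$ is also a foreign arc of $(\ell',i)$. Otherwise $a$ is owned by $(\ell,i)$ or belongs to group $i$. Either way it carries a certificate of coarse test $i$. Thus $Y_\ell$ passes this test and meets coarse trap $i$, so some arc of $A_\ell$ is a foreign arc of $(\ell',i)$.

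This proves the claim. In both cases, the client in level $\ell'$ pays at most $u_\ell$ per unit.

Apply the claim to the last level $\ell$ in which the thread uses a tariff arc; if there is no such level, its yield is zero. A thread that is regular in both senses has yield at most $u_\ell W_\ell=1$. A thread that is only fine-regular yields at most 1 in the large levels and at most $V_0$ in the small ones. Any thread yields at most $V$. By (2) and (3), the revenue is at most
$$1+\frac{2V_0}{L\lambda^4}+\frac{2V}{L^3}\le1+\frac1L.\qquad\square$$

**PROOF OF THEOREM 1:** Consider the instance of Lemma 4. Its budgets can be made integral by multiplying them by $W_1\cdots W_R$, a number with $N^{O(1)}$ bits. We have $\ln D=\Theta(L)$, and so
$$\ln\ln D=\ln L+O(1)=\gamma\ln N+O(1).$$
Using $\ln(D/S)\le L$, the quotient of the two revenue bounds is
$$\frac{\ln(D/S)-1}{1+1/L}\ \ge\ \ln D-\ln S-2\ \ge\ \ln D-\Bigl(1+\frac{1+\alpha}{\gamma}\Bigr)\ln\ln D-O(1).\tag{4}$$
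An algorithm with a smaller ratio decides satisfiability: before scaling, its revenue exceeds $1+1/L$ exactly if the formula is satisfiable.

For (a), take $\alpha=1$ and $\gamma>2/\varepsilon$. For large $N$, the quantity (4) exceeds $\ln D-(1+\varepsilon)\ln\ln D$. A polynomial time algorithm with this ratio would decide 3-SAT in time $2^{(\log N)^{O(1)}}$.

For (b), choose $\gamma<1/\beta$ and $\alpha$ such that $(1+\alpha)/\gamma<\beta+\varepsilon$. Replace each client $k$ by $d_k$ identical clients of unit demand. Revenues do not change, and $n=D=2^{O(N^\gamma)}$. For large $N$, the quantity (4) exceeds $\ln n-(1+\beta+\varepsilon)\ln\ln n$. The reduction and the supposed algorithm together take time $2^{O(N^{\gamma\beta})}=2^{o(N)}$, contrary to ETH. □

### 2.2. The Quality of Two-Tariff Pricing

Let $b_k=\max_av_{ka}$. Clients with $b_k\le0$ never pay anything. We discard them and assume that some client remains. Let $\mathcal P$ be the set of all positive finite numbers of the form $v_{ka}$ or $b_k-v_{ka}$.

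The algorithm has an integer parameter $t\ge1$. It guesses a few clients, and charges a premium on all arcs that are nearly best for one of them.

**Algorithm TWO-TARIFF($t$).**

1. Sort the clients by nonincreasing $b_k$. Cut the list into consecutive blocks of $t$ clients, the last block possibly being shorter.
2. For every subset $X$ of a block and all $h,g\in\mathcal P$, evaluate the following tariffs. Arc $a$ is a *premium arc*, with tariff $h$, if $b_k-v_{ka}<h$ for some $k\in X$. All other arcs are *standard arcs*, with tariff $g$.
3. Return the best tariffs found.

The running time is $2^t$ times a polynomial in the input size. The choices $h=g$ include an optimal uniform tariff.

For the analysis, scale all costs so that the algorithm's revenue is 1. Fix an optimal solution $\tau^*$. For $p>0$, let $F(p)$ be the total demand of the clients who pay at least $p$ per unit under $\tau^*$. Comparison with the uniform tariff $p$ gives
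$$pF(p)\le p\sum_{k:\,b_k\ge p}d_k\le1.\tag{5}$$
Since $F$ is integral, it vanishes for $p>1$. Therefore $\Pi^{\rm RTP}=\int_0^1F(q)\,dq$.

Inequality (5) is the hyperbola that bounds the staircase in [3]. The next lemma shows that a few clients with high optimal payments force the staircase below that hyperbola at all sufficiently low prices.

**LEMMA 5:** Let $X$ be a nonempty subset of a block, all of whose clients pay at least $p>0$ per unit under $\tau^*$. Let $d(X)$ be their total demand. Then, for $0<q\le p/2$,
$$qF(q)\le1-\frac p2\,d(X)+\frac{2q}p.$$

**PROOF:** Let $h$ and $g$ be the least elements of $\mathcal P$ with $h\ge p/2$ and $g\ge q$. Every $k\in X$ has $b_k\in\mathcal P$ and $b_k\ge p$. Hence both numbers exist, and $g\le h\le b_k$. Consider the tariffs that the algorithm evaluates for $X,h,g$.

A client $k\in X$ has surplus $b_k-h\ge0$ on her most valuable arc, which is a premium arc. On a standard arc her surplus is at most $b_k-h-g$. So she pays $h\ge p/2$ per unit.

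Next, every arc $a$ with $\tau^*_a<p/2$ is a standard arc. Indeed, a client $k\in X$ has surplus at most $b_k-p$ under $\tau^*$, and so $v_{ka}-\tau^*_a\le b_k-p$. It follows that $b_k-v_{ka}>p/2$. This number is infinite or belongs to $\mathcal P$, so it is at least $h$.

Now let $k$ be a client whose per-unit payment under $\tau^*$ lies in $[q,p/2)$, and let $a$ be her arc in that solution. Then $k\notin X$, and $a$ is a standard arc. Moreover $v_{ka}\ge q$, which implies $v_{ka}\ge g$. Hence she still uses some tariff arc, and pays at least $q$ per unit.

Adding the two kinds of payments gives
$$1\ge\frac p2\,d(X)+q\bigl(F(q)-F(p/2)\bigr).$$
The lemma follows because $F(p/2)\le2/p$ by (5). □

**THEOREM 2:** Let $D>t^5$ be any upper bound on the demand served in an optimal solution. Then TWO-TARIFF($t$) has ratio at most
$$\ln\frac Dt-\ln\ln\frac D{t^5}+3.$$

**PROOF:** Put $\Lambda=\ln(D/t^5)>0$ and
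$$\theta=\max_{p>0}\ pF(p)\min\{1,pt\}.$$
The maximum is attained at one of the payments under $\tau^*$; call it $p$. By (5), we have $0<\theta\le1$ and $p\ge\theta/t$.

*High prices.* By the definition of $\theta$,
$$\int_{\theta/t}^1F(q)\,dq\le\int_{\theta/t}^{1/t}\frac{\theta}{tq^2}\,dq+\int_{1/t}^1\frac\theta q\,dq=1-\theta+\theta\ln t.\tag{6}$$
If $\theta/t\le1/D$, the remaining part of the integral is at most 1. In that case $\Pi^{\rm RTP}\le2+(t\ln t)/D\le3$, which suffices because $\ln(D/t)\ge\Lambda>\ln\Lambda$. So assume that $\theta/t>1/D$.

*Low prices.* By (5), at most $1/p$ clients have $b_k\ge p$. They lie in the first $\lceil1/(pt)\rceil\le2/\min\{1,pt\}$ blocks. One of these blocks therefore contains a set $X$ of clients who pay at least $p$ per unit under $\tau^*$, with
$$d(X)\ge\tfrac12F(p)\min\{1,pt\}=\frac{\theta}{2p}.$$
Let $q_0=\theta^2/(8t)$, which is at most $p/2$. Lemma 5 and $p\ge\theta/t$ give
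$$F(q)\le\frac1q-\frac\theta4\Bigl(\frac1q-\frac1{q_0}\Bigr)\qquad\text{for }0<q\le q_0.\tag{7}$$

We claim that
$$\int_0^{\theta/t}F(q)\,dq\le1+\ln\frac{D\theta}t-\frac\theta4\bigl(\ln(Dq_0)-1\bigr).\tag{8}$$
The bound $F(q)\le\min\{D,1/q\}$ alone gives $1+\ln(D\theta/t)$, which proves (8) if $Dq_0<1$. If $Dq_0\ge1$, then (7) lowers this estimate by at least
$$\frac\theta4\int_{1/D}^{q_0}\Bigl(\frac1q-\frac1{q_0}\Bigr)dq\ge\frac\theta4\bigl(\ln(Dq_0)-1\bigr),$$
and (8) follows again.

*The sum.* Adding (6) and (8), and substituting the value of $q_0$, we obtain
$$\Pi^{\rm RTP}\le2+\ln\frac Dt+\Bigl(\ln\theta-\frac{\theta\Lambda}4\Bigr)+\frac\theta2\ln\frac1\theta+\theta\Bigl(\frac{1+\ln8}4-1\Bigr).$$
The last term is negative, and the one before it is at most $1/(2e)$. The inequality $\ln x\le x-1$, applied to $x=\theta\Lambda/4$, gives $\ln\theta-\theta\Lambda/4\le\ln4-1-\ln\Lambda$. The theorem follows since $1+\ln4+1/(2e)<3$. □

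Taking $t=1$ sharpens Theorem 3 of [3].

**COROLLARY 1:** RTP has a polynomial time algorithm with ratio $\ln D-\ln\ln D+3$. Here $D\ge2$ may be any upper bound on the demand served in an optimal solution.

For unit demands, take $D=n$ and $t=\lceil(\ln n)^\beta\rceil$. Then $n>t^5$ for large $n$, and $\ln\ln(n/t^5)=\ln\ln n-o(1)$.

**COROLLARY 2:** Fix $\beta\ge1$. For RTP with unit demands, the ratio $\ln n-(1+\beta)\ln\ln n+O(1)$ can be achieved in time $2^{O((\ln n)^\beta)}$ times a polynomial in the input size. In particular, the ratio $\ln n-2\ln\ln n+O(1)$ can be achieved in polynomial time.

By Theorem 1, the coefficient of the $\ln\ln$ term in each corollary is best possible under ETH.

### 2.3. Discussion

The two savings in Theorem 2 have different sources. To lose a factor close to $\ln D$, uniform pricing must face an optimal staircase that follows a hyperbola over almost its entire range. Lemma 5 lowers most of that hyperbola by a fraction of order $\theta$. In a worst case, $\theta$ is therefore of order $1/\ln D$, which removes the top of the staircase and saves $\ln\ln D$. Searching blocks of $t$ clients saves another $\ln t$.

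With unit demands the input has length at least $D$, so we can afford $t\approx\ln D$. With demands encoded in binary we cannot in general. Theorem 1 shows that, under ETH, this difference is inherent in the problem.

The algorithm never earns less than uniform pricing, and the bound of Corollary 1 is below $1+\ln D$ from $D=1619$ on. Since Theorem 1 uses uniform budgets, it also applies to the model of [1], in which clients buy the cheapest affordable product. Our results leave open the terms of order $o(\ln\ln D)$, and whether the lower bounds hold under P ≠ NP alone.

## 3. ALL-SERVICE RIVER TARIFF PRICING

In the *all-service* problem, tariffs are feasible only if every client uses a tariff arc. For instances in which all connections have nonnegative valuations, Bouhtou et al. [3] give an $n$-approximation and exclude the ratio $O(n^{1/2-\varepsilon})$ unless P = NP. Their reduction from INDEPENDENT SET has one valuable client for each vertex. We close the gap in the exponent by introducing one for each pair of vertices.

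**THEOREM 3:** Let $0<\varepsilon<1$. Unless P = NP, the all-service problem has no polynomial time algorithm with ratio $n^{1-\varepsilon}$. This holds even for unit demands, uniform budgets, and two tariff arcs per client.

**PROOF:** Let $G$ be a graph with $\nu\ge2$ vertices, and create one tariff arc per vertex. For each edge, create a client of budget 1 connected to the arcs of its endpoints. For each pair of distinct vertices, create a client of budget $\nu^2$ connected to their two arcs. All connections have cost zero, all demands equal one, and $n\le\nu^2$.

Let $I^*$ be a maximum independent set; we may assume that $|I^*|\ge2$. Charging $\nu^2$ on $I^*$ and 1 elsewhere serves all clients. It earns at least $\nu^2\binom{|I^*|}2\ge\nu^2|I^*|^2/4$.

Conversely, consider any feasible tariffs, and let $I$ be the set of vertices whose tariff exceeds 1. This set is independent, because all edge clients are served. Only the clients of pairs inside $I$ can pay more than 1. The revenue is thus at most
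$$\nu^2+\nu^2\binom{|I|}2\le\nu^2\max\{1,|I|\}^2.$$

An algorithm with ratio $n^{1-\varepsilon}\le\nu^{2-2\varepsilon}$ would therefore produce an independent set of size at least $|I^*|/(2\nu^{1-\varepsilon})$. Zuckerman [17] proved that approximating INDEPENDENT SET within $\nu^{1-\delta}$ is NP-hard for every $\delta>0$. Taking $\delta=\varepsilon/2$ completes the proof. □
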